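# Tight PAC Bounds for Reinforcement Learning with Expert Advice under Value Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning in which the learner may consult an expert during training but must act alone afterwards. The expert may be stochastic and suboptimal. We assume only that its action-value function lies in a known class $\mathcal F$. First, we show that at horizon $L$, the number of episodes needed to come within $\epsilon$ of the expert is $\Theta(L^{2/3}\log|\mathcal F|/\epsilon)$, with upper and lower bounds that match up to universal constants. We then show that a learner which ignores rewards needs $\Omega(L\log|\mathcal F|/\epsilon+1/\epsilon^2)$ episodes. Finally, we count individual expert queries. We give an explicit algorithm that uses $O(L\log|\mathcal F|/\epsilon)$ of them, and show that polynomially many further episodes save at most a logarithmic factor. None of the upper bounds depends on the number of states or actions.

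## 1 Introduction

Many sequential tasks come with a supervisor who is competent, imperfect, and available only during training. A dosing policy can be trained with a clinician on call, and a small code-writing model can be trained next to a larger one. In both cases the learner also sees outcomes, such as the patient's response or the result of a test suite. It may be much easier to model the consequences of the supervisor's decisions than to model the decisions themselves.

This setting is known as reinforcement learning (RL) with expert advice. Amortila et al. (2022) showed that it is tractable when the expert's value function is linear and the environment can be reset. Viano et al. (2026) showed that, for a general class, realizability of the expert's action-value function suffices for a polynomial sample complexity, even without rewards. To our knowledge, the optimal sample complexity for general classes has not been determined.

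We therefore ask the following question. Suppose that the expert's action-value function belongs to a finite class $\mathcal F$, and that nothing else is known about the expert or the dynamics. How many episodes, and how many expert queries, does it take to match the expert's value?

We show that $\Theta(L^{2/3}\log|\mathcal F|/\epsilon)$ episodes are necessary and sufficient. The upper bound holds for every expert, while the lower bound already holds for a deterministic optimal one. We also show that the optimal number of queries is $L\log|\mathcal F|/\epsilon$, up to a logarithmic factor.

Thus, once rewards are observed, a noisy and suboptimal expert is no harder to match in the worst case than an optimal one. The episode bound improves, in both $L$ and $\epsilon$, on what any reward-free imitation method can achieve.

## 2 Related Work

Most analyses of imitation learning model the expert's policy. Ross et al. (2011) query the expert along the learner's trajectories. Ross and Bagnell (2014) also let the expert finish the episode from a uniformly random step and observe the resulting cost; we use this as one of our two experiments. Foster et al. (2024) obtain horizon-free bounds when the expert's policy lies in a known class. Our setting differs in that the expert's policy is unrestricted, and we show that a horizon-free bound is then impossible.

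Other works model values. Joshi et al. (2025) treat $L=1$ without observed rewards, and obtain a $1/\epsilon$ rate for optimal demonstrators which degrades to $1/\epsilon^2$ in general. Moulin et al. (2025) assume realizability of the values of the policies that the learner generates. Amortila et al. (2022) need only $\tilde O(d)$ queries for a $d$-dimensional linear state-value function, given resets. Closest to us, Viano et al. (2026) make the same realizability assumption, give an oracle-efficient interactive algorithm, and show that offline demonstrations do not suffice. Their learner does not observe rewards, so Theorem 4.3 below applies to it.

Our proofs borrow several techniques. We bound Bayesian error by information, as in Russo and Van Roy (2016). We then remove the prior by exploration by optimization (Lattimore and György, 2021), in the high-probability Hellinger form of Foster et al. (2022). Our index contains a square divided by a concave function, a familiar device in the Bellman function method (Nazarov et al., 1999). The new step in the upper bound is an inequality that is linear in the information and has coefficient $L^{2/3}$.

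For the lower bounds, trees with one rewarding leaf appear in Krishnamurthy et al. (2016). Nair and Doshi-Velez (2020) let the special edge vary with a context and use an expert whose behavior does not identify the true hypothesis. Viano et al. (2026) give the expert a hidden bypass. We combine these devices with the rare-context argument of Ehrenfeucht et al. (1989), in a construction where the rewards are also nearly uninformative.

## 3 Notation and Background

**MDPs.** An MDP has finite disjoint state sets $S_1,\dots,S_L$, a finite action set, an initial distribution, and a kernel giving the law of $(r_h,s_{h+1})$ from $(s_h,a_h)$. Rewards take values in a known finite subset of $[0,1]$. The sizes of these sets never enter our upper bounds. We write $R=\sum_h r_h$ and $v^\pi=\mathbb E_\pi R$. The letters $c$ and $C$ denote positive universal constants.

**Setting.** An *instance* is an unknown MDP together with an unknown Markov expert $\pi^\circ$. We write $v^\circ$ for the expert's value and $Q^\circ$ for its action-value function. The learner runs $m$ episodes and observes states and rewards. At each step it may make a *query*, which returns a fresh sample $a_h^\circ\sim\pi^\circ(\cdot\mid s_h)$. It may then play any action.

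**Assumption 3.1.** Under every policy, $R\le1$ almost surely.

**Assumption 3.2 (Realizability).** The learner knows a finite class $\mathcal F$ of $[0,1]$-valued functions which contains $f^*=Q^\circ$.

**Goal.** The learner returns a policy $\hat\pi$. Policies may randomize and may depend on the earlier states, actions and rewards of the episode. They may not query the expert.

**Definition 3.1.** The *error* of $\hat\pi$ is $v^\circ-v^{\hat\pi}$.

## 4 Episode Complexity Bounds

We begin by counting episodes, allowing a query at every step.

### 4.1 Episode Complexity Upper Bound

Each hypothesis forecasts the return that would result if the expert took over. For $1\le h\le L$, let
$$x_h(f)=\min\Big\{1,\ \sum_{i<h}r_i+f(s_h,a_h)\Big\},\qquad y_h(f)=\min\Big\{1,\ \sum_{i<h}r_i+f(s_h,a_h^\circ)\Big\}.$$
Set $x_0=0$ and $x_{L+1}=y_{L+1}=R$, and define the temporal difference $T_h(f)=y_h(f)-x_{h-1}(f)$.

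For $f^*$ the truncation at $1$ has no effect, by Assumption 3.1. Let $\mathcal G_h$ denote all observations up to and including $a_h$ and $a_h^\circ$. The Bellman equation gives
$$\mathbb E\,T_1(f^*)=v^\circ,\qquad \mathbb E[T_h(f^*)\mid\mathcal G_{h-1}]=0\quad(2\le h\le L+1).\tag{1}$$

Put $\tau=L^{-1/3}$ and $K=L^{2/3}$, so that $K=\tau^{-2}=L\tau$. Let $\psi(e)=e^2/(2\tau)$ for $|e|\le\tau$, and $\psi(e)=|e|-\tau/2$ otherwise. For $z\in[0,1]^2$, write $\bar z=(z_1+z_2)/2$ and define
$$G_0(z)=\bar z+\frac{(z_1-z_2)^2}{2-\bar z^2},\qquad G(z)=G_0(z)+\tfrac12\psi(z_1-z_2).$$
Thus $G$ is a smoothed maximum of two forecasts, plus a bonus for their disagreement.

**Definition 4.1 (Index policy).** Let $\mu$ be a distribution on $\mathcal F$, and let $\bar x_h=\sum_f\mu(f)x_h(f)$. Define
$$F_h=\Big\{f:\sum_{i<h}|x_i(f)-\bar x_i|\le K\Big\},\qquad U_h(x)=\sum_{f,g\in F_h}\mu(f)\mu(g)\,G\big(x(f),x(g)\big).$$
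The policy $\pi_\mu$ chooses $a_h$ to maximize $U_h(x_h)$, breaking ties in a fixed order.

This policy makes no queries, so it can be misled by hypotheses that a query would have refuted. The smoothed maximum limits the harm per step to roughly the hypothesis's distance from the others. The set $F_h$ drops a hypothesis once these distances add up to more than $K$.

**Definition 4.2 (Experiment).** To *test* a policy $\pi$, toss a fair coin and run one of the following episodes.

1. Follow $\pi$ and query the expert at every step.
2. Draw $h$ uniformly from $\{1,\dots,L\}$, follow $\pi$ through action $a_h$, and follow the expert afterwards.

The *record* consists of the coin, the value of $h$ if drawn, and all observations.

Our learner keeps weights on $\mathcal F$. In each episode it solves a minimax problem to select a policy to test and a rule for updating the weights. The details and the proofs of the next two results are in Appendix A.2.

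**Theorem 4.1.** There is a learner which, on every instance satisfying Assumptions 3.1 and 3.2, returns a policy with error at most $\epsilon$ with probability at least $1-\delta$ after
$$m=O\left(\frac{L^{2/3}\log(2|\mathcal F|/\delta)}{\epsilon}\right)$$
episodes.

**Corollary 4.1.1.** For an infinite class, the same bound holds with $|\mathcal F|$ replaced by the supremum-norm covering number of $\mathcal F$ at radius $c\epsilon/L$.

### 4.2 Episode Complexity Lower Bound

We now construct a matching family of instances. Index the hypotheses by $[N]$ and fix $p\le1/2$. A *context* consists of $J=400L$ doors, each labeled by a visible set $O_j\subseteq[N]$. One door is a hidden exit. To generate a context given $f^*$, choose the exit uniformly. Then put each hypothesis in each set independently with probability $p$, except that $f^*$ is never in the exit's set.

An instance contains a large table of independently generated contexts. With probability $\beta$, an episode starts at a uniformly random entry of the table. Otherwise it starts in an absorbing state with no reward. The state shows the table index, the sets $O_j$, and the list $j_1,\dots,j_h$ of doors opened so far.

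Each action opens a door. Naming a door that is already open opens the first unopened one. Define
$$\lambda_f(j_1,\dots,j_h)=\max\big(\{0\}\cup\{i\le h:f\in O_{j_i}\}\big).$$
When the exit or the $L$th door is opened, the learner receives a Bernoulli reward with mean $\frac12-\frac{\lambda_{f^*}}{100L}$ and is absorbed. The expert always opens the exit.

Let $f(s,a)=\frac12-\frac{\lambda_f}{100L}$, evaluated on the list after action $a$, and let $f=0$ at absorbing states. Opening the exit does not change $\lambda_{f^*}$, so $Q^\circ=f^*$. Since $\lambda_{f^*}$ never decreases, the expert is optimal. At door states that the instance cannot reach, we let every action pay a Bernoulli reward with mean $f^*(s,a)$ and absorb, and we let the expert act greedily.

The exponent comes from the following balance. Seeing the exit eliminates a fraction $p$ of the hypotheses. A typical hypothesis appears behind one door in every $1/p$, so forecasts differ by about $1/(pL)$ and a reward carries about $(pL)^{-2}$ units of information. These two quantities agree at $p=L^{-2/3}$. Meanwhile, a policy that knows neither $f^*$ nor the exit loses a constant amount of value. Appendix A.3 makes this precise.

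**Theorem 4.2.** Let $L\ge C$, $N\ge L^C$ and $\epsilon\le c$. There is a class of size $N$, on an MDP with $400L$ actions, such that any learner using
$$m\le\frac{c\,L^{2/3}\log N}{\epsilon}$$
episodes has error greater than $\epsilon$ with probability at least $1/2$ on some realizable instance whose expert is deterministic and optimal.

### 4.3 Hardness of Learning without Rewards

When rewards are withheld, the dependence on both parameters becomes worse.

**Theorem 4.3.** Under the conditions of Theorem 4.2, a learner that observes no rewards during training needs
$$\Omega\left(\frac{L\log N}{\epsilon}+\frac1{\epsilon^2}\right)$$
episodes to achieve error $\epsilon$ with probability $2/3$, in the worst case over classes of size at most $N$.

*Proof.* The first term comes from the construction above with $p=200/L$, and is proved in Appendix A.3.

For the second, take one decision state with two actions, of which an unknown one pays $1$ and the other pays $0$. The expert plays the paying action with probability $1/2+2\epsilon$. A policy with error at most $\epsilon$ plays it with probability greater than $1/2$, and so identifies it. Distinguishing coins with biases $1/2\pm2\epsilon$ takes $\Omega(1/\epsilon^2)$ tosses. ∎

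## 5 Query Complexity Bounds

The learner of Section 4 may query the expert $L$ times per episode. We now suppose that queries are the scarce resource.

### 5.1 Query Complexity Upper Bound

Here an explicit algorithm suffices. Start with uniform weights $w$ on $\mathcal F$, set $\kappa=2^{-14}$, and repeat the following in each episode.

1. At every step, choose $a_h$ to maximize $U(x_h)$, where $U(x)=\sum_{f,g}w(f)w(g)G_0(x(f),x(g))$.
2. Query the expert only at one step $h$, drawn uniformly from $\{1,\dots,L+1\}$ before the episode. No query is needed if $h=L+1$.
3. For this $h$, compute
$$Y(f)=\sum_gw(g)\Big[2\,\partial_1G_0\big(x_{h-1}(f),x_{h-1}(g)\big)\,T_h(f)-T_h(g)\Big].$$
4. After the episode, multiply $w(f)$ by $\exp(\kappa Y(f)+8\kappa^2Y(f)^2)$ and normalize.

**Theorem 5.1.** Let $\pi_t$ be the policy played in episode $t$. With probability at least $1-\delta$, for all $m$,
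$$\sum_{t\le m}(v^\circ-v^{\pi_t})\le2^{14}(L+1)\log(|\mathcal F|/\delta).$$
In particular, the uniform mixture of the $\pi_t$ has error at most $\epsilon$ after $O(L\log(2|\mathcal F|/\delta)/\epsilon)$ episodes and at most as many queries.

The proof is in Appendix A.4.

### 5.2 Query Complexity Lower Bound

Additional episodes without queries do little to reduce this count.

**Theorem 5.2.** Let $\epsilon\le1/4$ and $\log(2mL/\epsilon)\le c\min\{L,\log N\}$. There is a class of size at most $N$, on an MDP with two actions, such that any learner using $m$ episodes and at most
$$\frac{c\,L\log N}{\epsilon\log(2mL/\epsilon)}$$
queries has error greater than $\epsilon$ with probability at least $1/2$ on some realizable instance.

*Proof.* Set
$$M=\lfloor1/(2\epsilon)\rfloor,\qquad L'=\lfloor L/2\rfloor,\qquad \ell=\lceil\log_2(20(m+1))\rceil,\qquad k=\Big\lfloor\frac{\log N}{\log(ML'2^\ell)}\Big\rfloor.$$
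Our assumptions give $\ell\le L/2$ and $k\ge1$.

There are $k$ groups of $M$ corridors, and each episode starts in a uniformly random corridor. A corridor has $L'$ positions. At each, action $0$ moves on and action $1$ enters a binary tree of depth $\ell$. Call a position together with its tree a *site*. In each group, one independent and uniformly random leaf pays $1$. All other rewards are $0$.

The expert is optimal and breaks ties in favor of $0$, so it answers $0$ outside the sites of the paying leaves. There are at most $(ML'2^\ell)^k\le N$ possible functions $Q^\circ$, and $v^\circ=1/M$. Let $u_i$ be the probability that $\hat\pi$ reaches the paying leaf of group $i$ from the start of that leaf's corridor. Error at most $\epsilon$ requires $\frac1k\sum_iu_i\ge1/2$.

Fix $i$, let $q_i$ be the number of queries made in group $i$, and put $t=ML'/20$. Consider a reference run with the same randomness, in which group $i$ gives only zero rewards and zero answers. This run is independent of the paying leaf of group $i$. Hence:

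- its first $\lfloor t\rfloor$ queries in the group hit that leaf's site with probability at most $1/20$;
- its episodes hit the leaf with probability at most $m2^{-\ell}$;
- its output reaches the leaf with expected probability at most $2^{-\ell}$.

If neither kind of hit occurs and $q_i\le t$, the two runs coincide. Therefore $\mathbb E[u_i\mathbf 1\{q_i\le t\}]\le1/10$.

With at most $kt/10$ queries in total, at most $k/10$ groups have $q_i>t$. Then $\mathbb E\frac1k\sum_iu_i\le1/5$, and Markov's inequality bounds the probability of success by $2/5$. The quantity $kt/10$ has the stated order. ∎

## 6 Discussion

We have determined the episode complexity of matching an expert under value realizability up to constants, and the query complexity up to a logarithm. Both scale as $1/\epsilon$ for every expert. The lower bound of Section 4.2 shows why the horizon must enter. The expert's answers within an episode can be entirely redundant, while a policy acting alone pays for its ignorance at every step.

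Three questions remain. The learner of Theorem 4.1 solves a large minimax problem, and we make no claim that it is computationally efficient. Theorem 4.2 uses $\Theta(L)$ actions, and the exponent may be smaller with a bounded number. Finally, our two optimal rates are attained by different algorithms, and we do not know whether one algorithm can attain both.

## 7 Broader Impact

These results suggest that recording outcomes can reduce the demands placed on a human supervisor. They assume realizability and concern the expected value of the learned policy. Our training policies deliberately seek actions on which hypotheses disagree, so any use in a safety-critical setting would need additional constraints.

## A Proofs

### A.1 Preliminary Lemmas

Write $d^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ for the squared Hellinger distance. Recall that $d$ is a metric and that $d^2$ is jointly convex.

**Lemma A.1.** Let $|Y|\le b$, $\gamma>0$ and $d=d(P,Q)$. Then
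$$|\mathbb E_PY-\mathbb E_QY|\le\min\big\{2bd,\ \ \gamma\,\mathbb E_QY^2+(\gamma^{-1}+b)d^2\big\}.$$
Also, $P(E)\le2Q(E)+2d^2$ for every event $E$.

*Proof.* Cauchy–Schwarz gives $\sum|P-Q|\le2d$, which proves the first bound. For the second, the identity
$$P-Q=2\sqrt Q(\sqrt P-\sqrt Q)+(\sqrt P-\sqrt Q)^2$$
bounds the difference by $2d\sqrt{\mathbb E_QY^2}+bd^2$, and we apply the AM–GM inequality. The last claim follows from the pointwise bound $P\le2Q+2(\sqrt P-\sqrt Q)^2$. ∎

**Lemma A.2.** Let $z,z'\in[0,1]^2$, $\Delta=z'-z$ and $e=z_1-z_2$. Put
$$D=G_0(z')-G_0(z)-\nabla G_0(z)\cdot\Delta.$$
For $\Phi\in\{G_0,G\}$, let $\theta=2\partial_1\Phi(z)-1$ and $Y=(1+\theta)\Delta_1-\Delta_2$. Then:

1. $D\ge0$ and $G(z')-G(z)\ge\nabla G(z)\cdot\Delta+D$.
2. $|\theta|\le7$ and $|Y|\le9$, and $\theta=0$ when $e=0$.
3. $Y^2\le2^{10}D$ if $\Phi=G_0$, and $Y^2\le2^{10}KD$ if $\Phi=G$.
4. $0\le G\le2$, and $G(z')-G(z)\ge\Delta_i-\tau-2|e|$ for $i=1,2$.

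*Proof.* Let $t=e/(2-\bar z^2)$, so that $|e|/2\le|t|\le|e|$. Let $\bar\Delta=\bar z'-\bar z$, $e'=z_1'-z_2'$ and $u'=2-\bar z'^2\in[1,2]$. Completing the square gives $e'^2/u'=2te'-t^2u'+(e'-tu')^2/u'$, and hence
$$D=t^2\bar\Delta^2+\frac{\big(\Delta_1-\Delta_2+t(\bar z+\bar z')\bar\Delta\big)^2}{u'}.$$
Together with the convexity of $\psi$, this proves part 1. It also gives
$$|\Delta_1-\Delta_2|\le(\sqrt2+2)\sqrt D\le4\sqrt D,\qquad |e\Delta_1|\le2|t\bar\Delta|+\tfrac12|\Delta_1-\Delta_2|\le4\sqrt D.$$

For $G_0$ we have $\theta=4t+2\bar zt^2$, so $|\theta|\le6|e|$. For $G$ there is the additional term $\psi'(e)$, so $|\theta|\le7\min\{1,|e|/\tau\}$. Since $Y=(\Delta_1-\Delta_2)+\theta\Delta_1$ and $\tau^{-2}=K$, parts 2 and 3 follow.

Finally, $G\ge0$, and
$$\max_iz_i-\tau/4\le G(z)\le\max_iz_i+e^2\le\min_iz_i+2|e|.$$
This proves part 4. ∎

### A.2 Episode Complexity Upper Bound

We first work with a prior on realizable instances. Let $\mu$ be the law of $f^*$, and restrict all sums over hypotheses to its support. We test the policy $\pi_\mu$.

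For either experiment in Definition 4.2, let $P_f$ be the law of its record given $f^*=f$, and let $P=\sum_f\mu(f)P_f$. Write $I_1$ and $I_2$ for the values of
$$\sum_f\mu(f)\,d^2(P_f,P)$$
in the two experiments. The corresponding value for the full test is $I=(I_1+I_2)/2$.

The second experiment is used only to show that few hypotheses are dropped.

**Lemma A.3.** When $\pi_\mu$ is run on an instance drawn from the prior, $\mathbb E\,\mu(F_{L+1}^c)\le6KI_2$.

*Proof.* In the second experiment, let $b$ be the conditional mean of $R$ under $P$, given $h$ and the history through $a_h$. Fix $f$ and set $Y=(x_h(f)-b)(R-x_h(f))$.

Since the expert finishes the episode, $\mathbb E_{P_f}Y=0$. On the other hand, $\mathbb E_PY=-\mathbb E_P(x_h(f)-b)^2$, and $Y^2\le(x_h(f)-b)^2\le1$. Lemma A.1 with $\gamma=1/2$ gives
$$\mathbb E_P(x_h(f)-b)^2\le6\,d^2(P_f,P).$$
The mean $\bar x_h$ minimizes the squared deviation under $\mu$, so
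$$\frac1L\sum_{h=1}^L\mathbb E\sum_f\mu(f)(x_h(f)-\bar x_h)^2\le6I_2.$$
If $f\notin F_{L+1}$, then $\sum_h(x_h(f)-\bar x_h)^2>K^2/L$ by Cauchy–Schwarz. Markov's inequality gives the bound $6L^2I_2/K^2=6KI_2$. ∎

In the next three lemmas, $P_f$ and $P$ refer to the first experiment. Let $\mathcal G_0$ be trivial and let $\mathcal G_{L+1}$ be the whole record. Let $P_{f,h}$ and $P_h$ be the conditional laws of the $h$th block of observations given $\mathcal G_{h-1}$. Let $\Lambda_h(f)$ be the likelihood ratio of $P_f$ to $P$ on $\mathcal G_h$, which is a $P$-martingale. Define
$$W_h=\{f:\Lambda_i(f)\in[\tfrac14,4]\text{ for all }i<h\},\qquad\rho_h=\mu(W_h^c),$$
$$Z_h=\begin{cases}F_h\cap W_h&\text{if }\rho_h\le\tau,\\ \emptyset&\text{otherwise.}\end{cases}$$
The sets $W_h$ and $Z_h$ decrease with $h$ and are determined by $\mathcal G_{h-1}$. They are used only in the analysis.

When $Z_h\ne\emptyset$, put
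$$\omega_h=\sum_{f\in Z_h}\mu(f)\Lambda_{h-1}(f),\qquad Q_h=\frac1{\omega_h}\sum_{f\in Z_h}\mu(f)\Lambda_{h-1}(f)P_{f,h},\qquad d_{f,h}=d(P_{f,h},Q_h).$$
Thus $\omega_h\le1$ is the posterior probability that $f^*\in Z_h$, and $Q_h$ is the law of the next block given that event.

**Lemma A.4.** The following hold.

1. Both $\mathbb E\rho_{L+1}$ and $\Pr(f^*\notin W_{L+1})$ are at most $4I_1$.
2. For each $h$, $\ \mathbb E\sum_{f\in Z_h}\mu(f)(1-\Lambda_{h-1}(f))^2\le9I_1$.
3. $\mathbb E\sum_h\sum_{f\in Z_h}\mu(f)d_{f,h}^2\le32I_1$.

*Proof.* The process $(1-\sqrt{\Lambda_h(f)})^2$ is a $P$-submartingale with final mean $d^2(P_f,P)$. When $\Lambda$ first leaves $[1/4,4]$, we have $(1-\sqrt\Lambda)^2\ge\max\{1,\Lambda\}/4$. By optional stopping, the probability of leaving is at most $4d^2(P_f,P)$ under both $P$ and $P_f$. Averaging over $f$ proves part 1. Part 2 follows because $(1-\Lambda)^2\le9(1-\sqrt\Lambda)^2$ when $\Lambda\le4$.

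For part 3, write $\Lambda=\Lambda_{h-1}(f)$. The triangle inequality and convexity give
$$d_{f,h}^2\le2d^2(P_{f,h},P_h)+2d^2(Q_h,P_h),\qquad \omega_hd^2(Q_h,P_h)\le\sum_{f\in Z_h}\mu(f)\Lambda\,d^2(P_{f,h},P_h).$$
Since $\Lambda\in[1/4,4]$ on $Z_h$,
$$\sum_{f\in Z_h}\mu(f)d_{f,h}^2\le16\sum_{f\in Z_h}\mu(f)\Lambda\,d^2(P_{f,h},P_h)\le32\sum_f\mu(f)\sqrt\Lambda\,d^2(P_{f,h},P_h).$$
Finally,
$$\mathbb E_P\big[\sqrt{\Lambda_h}\mid\mathcal G_{h-1}\big]=\sqrt{\Lambda_{h-1}}\Big(1-\tfrac12d^2(P_{f,h},P_h)\Big).$$
Telescoping gives $\sum_h\mathbb E_P\sqrt{\Lambda_{h-1}}\,d^2(P_{f,h},P_h)=d^2(P_f,P)$, as required. ∎

We next bound the change in the index along the expert's action. Let $X_h=U_h(y_h)-U_h(x_{h-1})$, and let $\bar v^\circ$ be the prior mean of $v^\circ$.

**Lemma A.5.** Whenever $Z_h\ne\emptyset$, we have $\mathbb E_{Q_h}X_h\ge\mathbf 1\{h=1\}\bar v^\circ-CE_h$, where
$$\begin{aligned}E_h={}&\sum_{f\in Z_h}\mu(f)\Big[Kd_{f,h}^2+\tau(1-\Lambda_{h-1}(f))^2\Big]+\tau\rho_h\\&+\sum_{f\in F_h\setminus W_h}\ \sum_{g\in F_h}\mu(f)\mu(g)\,|x_{h-1}(f)-x_{h-1}(g)|.\end{aligned}$$

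*Proof.* Abbreviate $Q=Q_h$, $T=T_h$, $d_f=d_{f,h}$ and $\mathbb E_f=\mathbb E_{P_{f,h}}$. Apply Lemma A.2 with $\Phi=G$, $z=(x_{h-1}(f),x_{h-1}(g))$ and $z'=(y_h(f),y_h(g))$. Denote the resulting quantities by $\theta_{fg}$, $Y_{fg}$ and $D_{fg}$. Note that $\theta_{fg}$ is determined by $\mathcal G_{h-1}$. We split the pairs in $F_h^2$ into three types.

*Both hypotheses in $Z_h$.* By Lemma A.2(1) and the symmetry of $G$, these pairs contribute at least
$$\sum_{f,g\in Z_h}\mu(f)\mu(g)\,\mathbb E_Q\big[(1+\theta_{fg})T(f)+D_{fg}\big].$$
We decompose
$$\mathbb E_Q[(1+\theta_{fg})T(f)]=(1+\theta_{fg})\mathbb E_fT(f)+(\mathbb E_Q-\mathbb E_f)Y_{fg}+(\mathbb E_Q-\mathbb E_f)T(g).$$

Equation (1) holds in every instance with $f^*=f$, and so it holds under $P_f$. The first term therefore vanishes for $h\ge2$. For $h=1$, the set $Z_1$ contains every hypothesis and $\theta_{fg}=0$, so the first terms sum to $\bar v^\circ$.

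By Lemma A.1 with $\gamma=1/(2^{10}K)$ and Lemma A.2(3), the second term is at least $-\mathbb E_QD_{fg}-CKd_f^2$. The term in $D_{fg}$ cancels the one above.

For the third term, the definition of $Q$ gives $\sum_{f\in Z_h}\mu(f)\Lambda_{h-1}(f)(Q-P_{f,h})=0$. Hence, for each $g$,
$$\begin{aligned}\sum_{f\in Z_h}\mu(f)(\mathbb E_Q-\mathbb E_f)T(g)&=\sum_{f\in Z_h}\mu(f)(1-\Lambda_{h-1}(f))(\mathbb E_Q-\mathbb E_f)T(g)\\&\ge-\sum_{f\in Z_h}\mu(f)\big[\tau(1-\Lambda_{h-1}(f))^2+d_f^2/\tau\big].\end{aligned}$$
Here we used $|(\mathbb E_Q-\mathbb E_f)T(g)|\le2d_f$. Since $1/\tau\le K$, all of these losses are covered by $CE_h$.

*Exactly one hypothesis in $Z_h$.* Say $g\in Z_h$ and $f\in F_h\setminus W_h$. Then $h\ge2$, so $\mathbb E_QT(g)\ge-2d_g\ge-\tau-Kd_g^2$. By Lemma A.2(4), the expected change in $G$ for this pair is at least
$$-2\tau-Kd_g^2-2|x_{h-1}(f)-x_{h-1}(g)|.$$
The hypotheses $f$ in question have total mass at most $\rho_h\le1$. These pairs therefore contribute at least $-CE_h$.

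*Neither hypothesis in $Z_h$.* Since $0\le G\le2$ and $\rho_h\le\tau$, these pairs contribute at least $-2\rho_h^2\ge-2\tau\rho_h$. ∎

We can now prove the main lemma.

**Lemma A.6.** For every prior, $\mathbb E[v^\circ-v^{\pi_\mu}]\le C_0KI$, where $C_0$ is a universal constant.

*Proof.* Let $t\le L+1$ be the last step at which $f^*\in Z_t$. The choice of $a_h$ gives $U_h(y_h)\le U_h(x_h)$. Moreover, $U_1(x_0)=0$ and
$$U_h(x_h)-U_{h+1}(x_h)\le2\big(\mu(F_h)^2-\mu(F_{h+1})^2\big).$$
Since $U_{L+1}(x_{L+1})\le R$ and $U_t\le2$, telescoping yields
$$\sum_{h\le t}X_h\le R+2\cdot\mathbf 1\{f^*\notin Z_{L+1}\}+4\mu(F_{L+1}^c).\tag{2}$$

By Lemmas A.1, A.3 and A.4(1),
$$\begin{aligned}\Pr(f^*\notin Z_{L+1})&\le\Pr(f^*\notin F_{L+1})+\Pr(f^*\notin W_{L+1})+\Pr(\rho_{L+1}>\tau)\\&\le(12KI_2+2I_1)+4I_1+4I_1/\tau.\end{aligned}$$
So the right side of (2) has mean at most $\mathbb Ev^{\pi_\mu}+CKI$.

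The left side has mean $\mathbb E\sum_h\omega_h\mathbb E_{Q_h}X_h$, where steps with $Z_h=\emptyset$ are omitted. Since $\omega_1=1$ and $\omega_h\le1$, Lemma A.5 bounds this below by $\bar v^\circ-C\,\mathbb E\sum_hE_h$.

It remains to sum the $E_h$. For a fixed pair $(f,g)$, the definition of $F_h$ gives
$$\sum_{h:\,f,g\in F_h}|x_{h-1}(f)-x_{h-1}(g)|\le2K.$$
Hence the last terms of the $E_h$ sum to at most $2K\rho_{L+1}$. Using $(L+1)\tau\le2K$ and Lemma A.4,
$$\mathbb E\sum_hE_h\le32KI_1+18KI_1+4K\,\mathbb E\rho_{L+1}\le66KI_1.$$
Combining the two sides of (2) proves the lemma. ∎

To remove the prior, we use the following case of the minimax theorem of Fan (1953). Let $\mathcal X$ be a compact convex set in a Hausdorff topological vector space, and let $\mathcal Y$ be convex. If $\Gamma$ is affine in each argument and continuous in its $\mathcal X$-argument, then $\inf_{\mathcal Y}\max_{\mathcal X}\Gamma=\max_{\mathcal X}\inf_{\mathcal Y}\Gamma$.

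A *strategy* is a pair $(\pi,\phi)$, where $\pi$ is a policy and $\phi(o,f)>0$ is a function of a record and a hypothesis. Set $\eta=1/(4C_0K)$.

**Lemma A.7.** For every distribution $w$ on $\mathcal F$ and every $\zeta>0$, there is a finitely supported distribution over strategies such that, on every realizable instance,
$$\mathbb E\left[\eta(v^\circ-v^\pi)+\frac{\sum_fw(f)\phi(o,f)}{\phi(o,f^*)}\right]\le1+\zeta.\tag{3}$$
The expectation is over the strategy and over the record $o$ of a test of $\pi$.

*Proof.* Assumption 3.1 and the equation $Q^\circ=f$ are closed conditions on finitely many probabilities. So the realizable instances form a compact set, on which the left side of (3) is continuous for each strategy. Apply the minimax theorem with $\mathcal X$ the set of priors. It then suffices to find, for each prior, one strategy whose average value is at most $1+\zeta/2$.

Given a prior, take $\pi=\pi_\mu$, and let $P_f$ and $P$ now denote the laws of the full test. Put $\Lambda(o,f)=P_f(o)/P(o)$, with $\Lambda=1$ if $\mu(f)=0$ or $P(o)=0$. Take $\phi=\sqrt{\Lambda+\zeta}$.

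The mean of the ratio in (3) is at most $\mathbb E_P[\alpha_1\alpha_2]$, where
$$\alpha_1=\sum_fw(f)\sqrt{\Lambda(o,f)+\zeta},\qquad\alpha_2=\sum_f\mu(f)\sqrt{\Lambda(o,f)}.$$
Jensen's inequality gives $\mathbb E_P\alpha_1^2\le1+\zeta$ and $\alpha_2\le1$. Thus $\mathbb E_P\alpha_2^2\le\mathbb E_P\alpha_2=1-I/2$, and so
$$\mathbb E_P[\alpha_1\alpha_2]\le1+\zeta/2-I/4.$$
By Lemma A.6, the first term of (3) has mean at most $I/4$. ∎

**Proof of Theorem 4.1.** Start with uniform weights $w_1$. In episode $t$, draw a strategy from the distribution in Lemma A.7, with $w=w_t$ and $\zeta=1/m$. Test its policy, and set $w_{t+1}(f)\propto w_t(f)\phi(o,f)$.

Let $e_t$ be the error of the mixture of policies from which we drew in episode $t$. By (3),
$$\mathbb E\left[\frac{w_t(f^*)}{w_{t+1}(f^*)}\ \middle|\ \text{past}\right]\le1+\frac1m-\eta e_t\le\exp\Big(\frac1m-\eta e_t\Big).$$
Therefore $\exp(\eta\sum_te_t-1)/w_{m+1}(f^*)$ has mean at most $|\mathcal F|$. Since $w_{m+1}\le1$, Markov's inequality gives, with probability at least $1-\delta$,
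$$\frac1m\sum_{t=1}^me_t\le\frac{4C_0L^{2/3}\big(1+\log(|\mathcal F|/\delta)\big)}{m}.$$
The learner returns the uniform average of the $m$ mixtures, whose error is the left side. ∎

**Proof of Corollary 4.1.1.** Replace $\mathcal F$ by a $\xi$-cover. Let an instance now include a choice of $f^*$ with $\|f^*-Q^\circ\|_\infty\le\xi$; such instances again form a compact set.

Equation (1) then holds up to $2\xi$, which adds $C\xi$ to the loss in Lemma A.5. In Lemma A.3 we have $\mathbb E_{P_f}Y\ge-\xi$, which adds $2K\xi$ to its conclusion. Lemma A.6 therefore acquires an additive term $CL\xi$, and (3) acquires $C\eta L\xi$. The final error increases by $CL\xi$, and we take $\xi=c\epsilon/L$. ∎

### A.3 Episode Complexity Lower Bound

We prove Theorem 4.2 and the first term of Theorem 4.3 together. Take $p=L^{-2/3}$ when rewards are observed, and $p=200/L$ when they are not. Set
$$B=\tfrac14\log N,\qquad n=\Big\lfloor\frac B{1000p}\Big\rfloor,\qquad k=\lceil8B\rceil.$$

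We first analyze an idealized process. Draw $f^*$ uniformly. The learner runs $n$ training episodes on fresh contexts and is told each exit, which answers every possible query. Its output policy then runs $k$ test episodes on fresh contexts, without being told the exits.

Suppose that episode $i$ ends after $h$ doors have been opened. Define $V_i(f)=((h-\lambda_f)/L)^2\in[0,1]$. Let $\mathcal T$ consist of all $n+k$ episodes when rewards are observed, and of the test episodes otherwise. Put $V(f)=\sum_{i\in\mathcal T}V_i(f)$.

**Lemma A.8.** In the idealized process, $\Pr(V(f^*)>B)\le0.01$.

*Proof.* We compare with a reference process in which:

- $f^*$ is uniform;
- all memberships in the sets $O_j$ are independent Bernoulli$(p)$;
- each exit is uniform and independent of the sets;
- stopping after $h$ doors pays a Bernoulli reward with mean $\frac12-\frac h{100L}$.

In the reference process, $f^*$ is independent of all observations.

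Stop both processes at the end of the first episode in which the running sum defining $V(f^*)$ exceeds $B$, if there is one. Let $V'\le B+1$ be the stopped sum. Each context contributes $\log\frac1{1-p}\le2p$ to the KL divergence of the idealized process from the reference. Since $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, each observed reward contributes at most $V_i(f^*)/2000$. The chain rule and the Donsker–Varadhan inequality give
$$\mathbb EV'\le2p(n+k)+\frac{B+1}{2000}+\log\mathbb E_{\rm ref}\,e^{V'}.\tag{4}$$

To bound the last term, we maximize over the lists of doors opened in all the episodes:
$$\mathbb E_{\rm ref}\,e^{V'}\le\mathbb E_{\rm ref}\max_{\rm lists}\frac1N\sum_f\min\{e^{V(f)},e^{B+1}\}.$$
For fixed lists of distinct doors, the variables $V_i(f)$ are independent across both $i$ and $f$. Also $\Pr(h-\lambda_f\ge j)\le(1-p)^j$, so $\mathbb E_{\rm ref}V_i(f)\le2/(pL)^2$. Since $e^v\le1+2v$ on $[0,1]$, each summand has mean at most $\exp(4|\mathcal T|/(pL)^2)$.

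There are at most $(J+1)^{L(n+k)}$ choices of lists. Hoeffding's bound on the expected maximum gives
$$\mathbb E_{\rm ref}\,e^{V'}\le\exp\Big(\frac{4|\mathcal T|}{(pL)^2}\Big)+eN^{1/4}\sqrt{\frac{L(n+k)\log(J+1)}{2N}}.$$
For large $L$ we have $n+k\le2L\log N$. The last term is then at most $1$ when $N\ge L^5$ and $L$ is large enough. Substituting in (4),
$$\mathbb EV'\le2p(n+k)+\frac{4|\mathcal T|}{(pL)^2}+\frac{B+1}{2000}+\log2.$$

With rewards, $(pL)^{-2}=p$, so the first two terms total at most $0.006B+54pB$. Without rewards, they total at most $0.003B+18pB$. In either case, $\mathbb EV'\le B/100$ for large $L$. Markov's inequality completes the proof. ∎

**Lemma A.9.** With probability at least $0.95$, the average of $\lambda_{f^*}/L$ over the test episodes is at least $1/2$.

*Proof.* If the exit were uniform and independent of the sets, any policy would find it with probability at most $L/J$. The actual law of a context has density at most $1/(1-p)\le2$ relative to that law. So each test episode finds its exit with probability at most $1/200$. By Markov's inequality, more than $k/8$ of them do so with probability at most $0.04$.

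In every other test episode $h=L$, and so
$$\lambda_{f^*}/L=1-\sqrt{V_i(f^*)}\ge\tfrac34-V_i(f^*).$$
By Lemma A.8, with probability at least $0.95$ the sum over test episodes is at least $\frac{3k}4-\frac k8-B\ge\frac k2$. ∎

**Proof of Theorem 4.2 and of the first term in Theorem 4.3.** Set $\beta=2000\epsilon$ and suppose that $m\le n/(100\beta)$. Draw $f^*$ uniformly and generate the table as in Section 4.2. Choose the table large enough that $n+k$ uniform draws from it are distinct with probability at least $0.99$.

By Markov's inequality, with probability at least $0.99$ no more than $n$ training episodes start in the table. Follow the training with $k$ test episodes started in the table. Up to an event of probability $0.02$, this is an idealized process in which the learner simulates the table indices and the absorbing episodes, and ignores any unused training episodes. So the conclusion of Lemma A.9 holds with probability at least $0.93$.

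Given the instance and $\hat\pi$, the error equals $\frac\beta{100}\mathbb E[\lambda_{f^*}/L]$, where the expectation is over one test episode. If the error is at most $\epsilon$, this expectation is at most $1/20$. The test average then reaches $1/2$ with probability at most $1/10$. Therefore
$$0.93\le1-0.9\Pr(\text{error}\le\epsilon).$$
Hence the learner succeeds with probability less than $0.08$ on some instance. The threshold $n/(100\beta)$ has order $L^{2/3}\log N/\epsilon$ with rewards, and order $L\log N/\epsilon$ without them. ∎

### A.4 Query Complexity Upper Bound

**Proof of Theorem 5.1.** Fix an episode and its selected step $h$. Write $\langle\cdot\rangle$ for an average under $w$, or under $w\otimes w$ for pairs. Apply Lemma A.2 with $\Phi=G_0$ to each pair, as in Lemma A.5. Then $Y(f)=\sum_gw(g)Y_{fg}$, so $|Y(f)|\le9$ and $\langle Y^2\rangle\le2^{10}\langle D\rangle$.

Let $\chi(f)=\kappa Y(f)+8\kappa^2Y(f)^2$, so that $|\chi(f)|\le2\kappa|Y(f)|\le1/2$. We use $e^v\le1+v+v^2$ for $|v|\le1$, together with
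$$(\chi(f)-\chi(f^*))^2\le8\kappa^2\big(Y(f)^2+Y(f^*)^2\big).$$
The updated weights $w'$ then satisfy
$$\begin{aligned}\frac{w(f^*)}{w'(f^*)}=\big\langle e^{\chi-\chi(f^*)}\big\rangle&\le1+\kappa\big(\langle Y\rangle-Y(f^*)\big)+16\kappa^2\langle Y^2\rangle\\&\le1+\kappa\big(\langle Y\rangle+\langle D\rangle-Y(f^*)\big).\end{aligned}$$

By the symmetry of $G_0$ and the definition of $D$,
$$\langle Y\rangle+\langle D\rangle=U(y_h)-U(x_{h-1})-\langle T_h\rangle.$$
Also $Y(f^*)=\alpha_hT_h(f^*)-\langle T_h\rangle$, where $\alpha_h=1+\sum_gw(g)\theta_{f^*g}$. The coefficient $\alpha_h$ is determined before step $h$, and $\alpha_1=1$. Hence
$$\frac{w(f^*)}{w'(f^*)}\le1+\kappa\big[U(x_h)-U(x_{h-1})-\alpha_hT_h(f^*)\big],$$
where we used $U(y_h)\le U(x_h)$.

The learner's trajectory is independent of $h$. Summed over $h$, the increments of $U$ telescope to $R$. By (1), the terms $\alpha_hT_h(f^*)$ have total mean $v^\circ$. So in episode $t$,
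$$\mathbb E\left[\frac{w_t(f^*)}{w_{t+1}(f^*)}\ \middle|\ \text{past}\right]\le1-\frac{\kappa(v^\circ-v^{\pi_t})}{L+1}.$$
It follows that
$$\frac1{w_{m+1}(f^*)}\exp\Big(\frac\kappa{L+1}\sum_{t\le m}(v^\circ-v^{\pi_t})\Big)$$
is a nonnegative supermartingale with initial value $|\mathcal F|$. Ville's inequality and $w_{m+1}\le1$ give the result. ∎
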